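# Smoothed lower bounds for linearized $\ell_q$ penalty and other local descent methods under linear and quadratic perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether random perturbations of the data improve the complexity of descent methods in smooth nonconvex optimization. The perturbation adds linear and quadratic terms to the objective and shifts the right-hand side of the constraints. Its law is arbitrary, and its size is at most a fixed inverse power of $\log(1/\epsilon)$. For each such law we construct a $\mathcal C^\infty$ problem with $\mathcal O(\log^5(1/\epsilon))$ variables, one regular equality constraint and polylogarithmic smoothness constants. On this problem, with probability tending to one, the linearized $\ell_q$ penalty method with penalty parameter $\rho\ge\epsilon^{1-q}$ and a feasible start near the origin needs $\tilde\Omega(\epsilon^{-2})$ iterations to find an $\epsilon$-first-order solution. With its explicit regularization rule it needs $\tilde\Omega(\epsilon^{-2-(q-1)/q})$ iterations, which matches the known worst-case exponent. The underlying unconstrained theorem covers gradient-related, momentum and Newton-type methods whose steps have bounded length. In particular, the smoothed exponents of gradient descent and cubic regularization equal their worst-case exponents $2$ and $3/2$.

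**Keywords:** Nonconvex optimization, nonlinear equality constraints, linearized $\ell_q$ penalty, smoothed analysis, lower bounds.

**Mathematics Subject Classification (2020):** 68Q25, 90C26, 90C30.

## 1. Introduction

Complexity bounds for nonconvex optimization grow polynomially in $1/\epsilon$, yet solvers often reach high accuracy in a few dozen iterations. A natural explanation is that slow instances are degenerate. For almost every linear perturbation of the objective and of the right-hand side, all local minimizers of a sufficiently smooth program satisfy LICQ and the second-order sufficient condition [16]. One may therefore hope for a smoothed bound, in the sense of Spielman and Teng [15], that is polynomial in the dimension, the inverse noise level and $\log(1/\epsilon)$. We show that the standard descent methods admit no such bound, even if the Hessian of the objective is perturbed too.

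*Related work:* El Bourkhissi and Necoara [10] introduced the linearized $\ell_q$ penalty method (qLP), for $q\in(1,2]$. Under LICQ they proved the bound $\mathcal O(\epsilon^{-2-(q-1)/q})$. Their successful test runs take at most about a hundred iterations, and they do not examine whether the bound is sharp. Exact penalty methods need $\mathcal O(\epsilon^{-2})$ evaluations [7, 19]. Without constraints, regularization of order $r$ needs $\mathcal O(\epsilon^{-(r+1)/r})$ iterations [3, 14].

Worst-case lower bounds are given in [5, 6], and for logarithmic dimension in [18]. Nesterov's Chebyshev–Rosenbrock function has exponentially long descent paths [12]. Gradient descent from a random point can take exponential time to escape saddle points [9]. None of these results concerns randomly perturbed data.

Positive smoothed results are known for low-rank semidefinite programs [2], and Cortild and Cartis [8] obtain them for convex and gradient dominated functions. The closest negative result we know is discrete. Michel and Scott [13] use signed sums of random weights to create tiny improvements for the 3-FLIP heuristic, under an adversarial pivot rule. In our construction the descent process itself is forced to do the tuning.

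*Contributions:*

(i) We construct an objective that makes a descent sequence measure the perturbation bit by bit, and then cancels the perturbation along an exponentially long valley. In dimension $n$, under linear and quadratic noise of size at most $n^{-18}$, every sequence of Definition 2 that starts near the origin and has bounded steps needs $2^{\Omega(n^{1/5})}$ iterations to reach accuracy $2^{-\Theta(n^{1/5})}$, with high probability (Theorem 1).

(ii) We deduce that the worst-case exponents of gradient descent and of higher-order regularization are unchanged by such noise (Corollary 1).

(iii) We prove that the exponent $2+(q-1)/q$ is sharp for the explicit rule of [10], even after smoothing, and that no admissible rule has an exponent below $2$ (Theorem 2). Here $\rho\ge\epsilon^{1-q}$, and the constraints are perturbed only in their right-hand side.

Several tools are borrowed. Valleys along lattice paths go back to Vavasis [17], and our final valley is a trigonometric analogue of the one in [12]. The length estimate in Lemma 6 is the Łojasiewicz argument as used in [1]. The smoothing is a standard infinite convolution [11], and the bisection imitates a successive approximation analog-to-digital converter.

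Section 2 describes the perturbation model and Section 3 the methods. Section 4 contains the construction and the lower bounds. All lemmas are proved in the Appendix.

## 2. Problem formulation and preliminaries

Given smooth $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$, we consider

$$
\min_x\ f_p(x):=f(x)+p(x)\quad\text{s.t.}\quad F(x)=u,\qquad p(x)=\langle v,x\rangle+\tfrac12\langle Gx,x\rangle, \tag{1}
$$

where $G$ is symmetric and $(v,G,u)$ is random. The *size* of the perturbation is $\max\{\|v\|,\|G\|,\|u\|\}$. As usual in smoothed analysis, $f$ and $F$ may depend on the law of the perturbation, but not on its realization.

Norms without subscript are Euclidean or operator norms, $B(x,r)$ is a closed ball, and $t_+=\max\{t,0\}$. The symbol $\tilde\Omega$ hides a power of $\log(1/\epsilon)$.

**Definition 1.** A point $x$ is an $\epsilon$-first-order solution of (1) if $\|F(x)-u\|\le\epsilon$ and $\|\nabla f_p(x)+J_F(x)^T\lambda\|\le\epsilon$ for some $\lambda$.

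Throughout, $N$ is an integer larger than an absolute constant, and

$$
d=2N+2,\quad \nu=N^8,\quad \Lambda=N^{26},\quad D=N^{40},\quad W=3\sqrt D,\quad \delta=N^{-90},\quad \epsilon_N=2^{-N}\delta. \tag{2}
$$

The dimension will satisfy $N^5\le n=\mathcal O(N^5)$. We have not optimized these powers. We often use that $nW=o(\Lambda)$ and $\delta dD^2=o(1)$.

**Remark 1.** Independent centered Gaussian entries with standard deviation at most $\delta/n$ give a perturbation of size at most $\delta/4$, except with probability $e^{-\Omega(n)}$. Our results cover them by conditioning. For such noise, Sard's theorem shows that almost surely all critical points of $f_p$ are nondegenerate.

## 3. The linearized $\ell_q$ penalty method and descent sequences

For $q\in(1,2]$ and $\rho>0$, the penalty function of (1) and its Gauss–Newton model are

$$
\mathcal P(x)=f_p(x)+\tfrac\rho q\|F(x)-u\|_q^q,
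$$

$$
\bar{\mathcal P}(x;\bar x)=f_p(\bar x)+\langle\nabla f_p(\bar x),x-\bar x\rangle+\tfrac\rho q\|F(\bar x)-u+J_F(\bar x)(x-\bar x)\|_q^q .
$$

We write $\Delta x_k=x_k-x_{k-1}$ and $\Delta x_0=0$.

> **Algorithm 1** (qLP [10]). For $k=0,1,\dots$, choose any $\beta_{k+1}\ge1$ for which
> $$x_{k+1}=\arg\min_x\ \bar{\mathcal P}(x;x_k)+\tfrac{\beta_{k+1}}2\|x-x_k\|^2$$
> satisfies $\mathcal P(x_{k+1})\le\bar{\mathcal P}(x_{k+1};x_k)+\frac{\beta_{k+1}}2\|\Delta x_{k+1}\|^2$.

The subproblem is $\beta_{k+1}$-strongly convex, so

$$
\mathcal P(x_{k+1})\le\mathcal P(x_k)-\tfrac{\beta_{k+1}}2\|\Delta x_{k+1}\|^2. \tag{3}
$$

The explicit rule of [10] has the form

$$
\beta_{k+1}\ge L_f+c_{q,m}\,\rho^{1/q}L_F\big(\mathcal P(x_k)-\inf f_p\big)^{(q-1)/q},\qquad c_{q,m}\ge\sqrt3, \tag{4}
$$

where $L_f$ and $L_F$ are Lipschitz constants of $\nabla f_p$ and $J_F$.

Our main theorem uses very little about how the iterates are generated.

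**Definition 2.** Let $\phi\in\mathcal C^2(\mathbb R^n)$. We call $x_0,\dots,x_K$ an *$\epsilon$-descent sequence* for $\phi$ if $\phi(x_k)\le\phi(x_0)+1$ for all $k$ and at least one of the following holds.

**(A)** For all $k<K$, $\ \phi(x_k)-\phi(x_{k+1})\ge\frac1n\|\nabla\phi(x_k)\|\,\|\Delta x_{k+1}\|$.

**(B)** Whenever $k<K$, $\phi$ is a quadratic polynomial near $x_k$, and the smallest eigenvalue of $\nabla^2\phi(x_k)$ is simple, with a unit eigenvector $\zeta$ such that $\langle\nabla\phi(x_k),\zeta\rangle\ge\epsilon$, we have

$$
\langle\Delta x_{k+1},\zeta\rangle\le(1-\tfrac1n)\langle\Delta x_k,\zeta\rangle_+ .
$$

**Remark 2.** Condition (A) is the primary descent condition of [1], with constant $1/n$. For large $n$ it holds for Armijo line searches along directions that satisfy a fixed angle condition.

Condition (B) holds for gradient steps with arbitrary positive step sizes and gradient errors of norm at most $\epsilon$. A heavy-ball term with coefficient in $[0,1-1/n]$ may be added.

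Condition (B) also holds if the step globally minimizes a Taylor model of order at least two, with a trust region or a regularizer that depends only on $\|\Delta x_{k+1}\|$. Indeed, reflecting the step in $\zeta^\perp$ changes only the linear term of the model, so a minimizer has $\langle\Delta x_{k+1},\zeta\rangle\le0$.

## 4. Complexity analysis

We split $x=(y,z)$ with $y\in\mathbb R^d$. The objective will have a narrow valley shaped like a binary tree. At each node, the floor of the valley is a nearly horizontal segment. Its slope is the difference between a force exerted by $p$ and a threshold of our choice. A descent sequence leaves the segment at its lower end, and so performs one comparison. The block $z$ records the outcomes. At a leaf, the effect of $p$ on $y$ is known accurately enough to be cancelled.

The main difficulty is that, when $G\neq0$, recording an outcome changes the force being measured.

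### 4.1. A decision tree that measures the perturbation

If $z$ is held near $\bar z$ by the term $\frac12\|z-\bar z\|^2$, then at equilibrium in $z$ the gradient of $p$ in $y$ is

$$
A(y,\bar z)=v_y+G_{yy}y+G_{yz}(I+G_{zz})^{-1}(\bar z-v_z-G_{zy}y).
$$

More precisely, for all $x=(y,z)$ and all $\bar z$,

$$
\nabla_yp(x)=A(y,\bar z)+G_{yz}(I+G_{zz})^{-1}\big(z-\bar z+\nabla_zp(x)\big). \tag{5}
$$

The map $A$ is affine, say $A(a)=A(0)+Ma$. If $p$ has size at most $\delta$, then $\|A(0)\|\le2\delta$ and $\|M\|\le2\delta$. The first $d$ columns of $M$ form a symmetric matrix, denoted by $S$.

We write $z=(z^1,z^2,z^3)$, where $z^1$ and $z^2$ have equal dimension and $z^3\in\mathbb R^3$. We also define the curve

$$
\Gamma(t)=\Lambda\big(\cos2^jt,\ \sin2^jt\big)_{j=0}^N\in\mathbb R^d,\qquad t\in[0,1].
$$

A *decision tree* is a complete binary tree, in which the children of a node $\omega$ are written $\omega\sigma$, $\sigma=\pm1$. It carries the following data.

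- Each node has a location $a_\omega=(y_\omega,z_\omega)\in\Lambda\mathbb Z^n$, with $\|a_\omega\|_1\le4\nu\Lambda$, $z^2_\omega=0$ and $z^3_\omega=0$. The vectors $z^1_\omega$ are pairwise distinct. The root is at $0$, and leaves have $y_\omega=\Gamma(0)$.
- Each node has a quadratic
$$\hat p_\omega(y)=\langle w_\omega,y-y_\omega\rangle+\tfrac12\langle S_\omega(y-y_\omega),y-y_\omega\rangle,$$
where $S_\omega$ is symmetric, $\|w_\omega\|\le\delta D$ and $\|S_\omega\|\le2\delta d$.
- At an internal node, $w_\omega=\theta_\omega e_i$ for a threshold $\theta_\omega$ and an index $i=i_\omega\le d$.

The *branch of $p$* starts at the root and moves from $\omega$ to $\omega\sigma$, where $\sigma=\operatorname{sign}(A_i(a_\omega)-\theta_\omega)$ and $\operatorname{sign}0=1$. We call $p$ *good* if every internal node of its branch satisfies

$$
|A_i(a_\omega)-\theta_\omega|\ge4\Lambda\|S-S_\omega\|+4\epsilon_N, \tag{6}
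$$

and its leaf satisfies

$$
\|A(a_\omega)-w_\omega\|\le D\epsilon_N,\qquad \|S-S_\omega\|\le2d\epsilon_N. \tag{7}
$$

**Lemma 1** (Measurement). *There is $n$, depending only on $N$, with $N^5\le n=\mathcal O(N^5)$ and the following property. For every law of perturbations $p$ on $\mathbb R^n$ of size at most $\delta$, there is a decision tree of depth $\mathcal O(N^5)$ for which $p$ is good with probability at least $1-1/N$.*

*Proof.* See Appendix. ∎

### 4.2. Construction of the objective

Fix such a tree. The *plank* of an internal node is the segment $\{a_\omega+te_i:|t|\le\Lambda\}$. The *spiral* of a leaf is the curve $\{(\Gamma(t),z_\omega):0\le t\le1\}$.

We join the end $a_\omega-\sigma\Lambda e_i$ of each plank to $a_{\omega\sigma}$ by a path in the lattice $\Lambda\mathbb Z^n$. The maximal straight segments of these paths are called *ramps*. Planks, ramps and spirals are called *pieces*.

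**Lemma 2** (Routing). *The paths can be chosen with $\mathcal O(\nu)$ edges each, so that:*

1. *two pieces that are not consecutive on a branch are at distance at least $\Lambda$;*
2. *the piece following a ramp lies in the hyperplane orthogonal to that ramp at its endpoint;*
3. *the ramps leaving a plank are orthogonal to it.*

*Proof.* See Appendix. ∎

Let $\mathcal T$ be the union of the pieces. Define a continuous height $h$ on $\mathcal T$ with $h(0)=0$ as follows. It is constant on planks, decreases with unit slope along ramps, and equals $h(a_\omega)-t$ at the point $(\Gamma(t),z_\omega)$ of a spiral. A branch contains $\mathcal O(N^{13})$ lattice edges, and $\|\Gamma(t)\|$ is constant. Hence $-D\le h\le0$ and $\mathcal T\subset B(0,D)$. Set

$$
g(x)=\min_{a\in\mathcal T}\ \tfrac12\|x-a\|^2+h(a). \tag{8}
$$

We denote by $g_P$ the same minimum taken over a single piece $P$.

Let $\xi=\frac1{20}\sum_{j\ge1}2^{-j}\xi_j$, where the $\xi_j$ are independent and uniform in $B(0,1)$. Then $\|\xi\|\le1/20$, and $\xi$ has a rotation invariant density. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Our objective is

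$$
f(x)=f_0(x)-\sum_\omega\chi\Big(\frac{16\|z-z_\omega\|^2}{\Lambda^2}\Big)\chi\Big(\frac{\|y\|^2}{4D^2}\Big)\hat p_\omega(y),\qquad f_0(x)=\mathbb E\,g(x+\xi). \tag{9}
$$

The summands have disjoint supports. In particular,

$$
f_p=f_0+p-\hat p_\omega\quad\text{where }\|z-z_\omega\|\le\Lambda/4\text{ and }\|y\|\le2D. \tag{10}
$$

**Lemma 3** (Smoothness and localization). *The function $f$ is $\mathcal C^\infty$, and*

$$
\sup_x\big\|\nabla^j\big(f-\tfrac12\|\cdot\|^2\big)(x)\big\|\le C_jDn^{j-1}\qquad(j\ge1), \tag{11}
$$

*where $C_j$ depends only on $j$. Moreover, for every $p$ of size at most $\delta$:*

1. *$f_p\ge-D-4$ on $\mathbb R^n$, and $f_p\le n^2$ on $B(0,n)$;*
2. *if $f_p(x)\le D$, then $\|x\|\le2D-1$ and $\|\nabla(f_p-f_0)(x)\|\le1/10$, and for each $x'\in B(x,1)$ all minimizers defining $g(x')$ lie in $B(x,W)$.*

*Proof.* See Appendix. ∎

### 4.3. Behavior of descent sequences

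In this subsection $p$ is good. Consider an internal node $\omega$ of its branch. Put $a=a_\omega$ and $e=\operatorname{sign}(A_i(a)-\theta_\omega)e_i$, so that the branch continues from $a-\Lambda e$. The local model of $f_p$ along the plank is

$$
Q(x)=\tfrac12\|x-a\|^2-\tfrac12\langle e,x-a\rangle^2+p(x)-\hat p_\omega(y).
$$

**Lemma 4** (Slope of a plank). *The smallest eigenvalue of $\nabla^2Q$ is simple, and all others are at least $1/2$. It has a unit eigenvector $\zeta$ with $\|\zeta-e\|=\mathcal O(\delta d)$ and*

$$
\langle\nabla Q(x),\zeta\rangle\ge2\epsilon_N\qquad\text{whenever }|\langle\zeta,x-a\rangle|\le2\Lambda.
$$

*Proof.* See Appendix. ∎

Let $\mathcal B$ be the union of the pieces on the branch of $p$. Let $\mathcal B^\circ$ be obtained by deleting from each plank of $\mathcal B$ its upper part $\{a+te:t>\Lambda/2\}$. Finally, let $a_{\rm end}$ be the point with parameter $t=1$ on the spiral of $\mathcal B$.

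**Lemma 5** (No early stationarity). *If $f_p(x)\le D$, $\operatorname{dist}(x,\mathcal B^\circ)\le W$ and $\|x-a_{\rm end}\|>W$, then $\|\nabla f_p(x)\|>\epsilon_N$.*

*Proof.* See Appendix. ∎

**Lemma 6** (No wrong turn). *An $\epsilon_N$-descent sequence for $f_p$ with $\|x_0\|\le n$ and steps of length at most $W$ satisfies $\operatorname{dist}(x_k,\mathcal B^\circ)\le W$ for all $k$.*

*Proof.* See Appendix. ∎

### 4.4. Smoothed lower bounds

**Theorem 1.** *Let $N$ be sufficiently large, with parameters (2) and $n=\Theta(N^5)$ as in Lemma 1. For every law of perturbations $p$ on $\mathbb R^n$ of size at most $\delta$, there is $f\in\mathcal C^\infty(\mathbb R^n)$ satisfying (11) for which the following holds with probability at least $1-1/N$.*

*Every $\epsilon_N$-descent sequence $x_0,\dots,x_K$ for $f_p$ with $\|x_0\|\le n$, steps of length at most $W$ and $\|\nabla f_p(x_K)\|\le\epsilon_N$ satisfies*

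$$
\sum_{k=1}^K\|\Delta x_k\|\ge2^NW. \tag{12}
$$

*In particular, $K\ge2^N$.*

*Proof.* Take the tree of Lemma 1 and the function (9), and suppose that $p$ is good. By Lemma 3, $f_p(x_k)\le n^2+1\le D$ for all $k$. By Lemma 6, there are points $b_k\in\mathcal B^\circ$ with $\|x_k-b_k\|\le W$. We may take $b_0=0$ and, by Lemma 5, $b_K=a_{\rm end}$. Note that $\|b_{k+1}-b_k\|\le3W$.

If $2^{-N}\le|t-t'|\le1$, then $2^j|t-t'|\in[1,2]$ for some $j\in\{0,\dots,N\}$. Therefore

$$
\|\Gamma(t)-\Gamma(t')\|\ge2\Lambda\sin\tfrac12\ge0.9\Lambda. \tag{13}
$$

Let $t_k$ be the parameter of $b_k$ if $b_k$ is on the spiral, and let $t_k=0$ otherwise. We claim that $|t_{k+1}-t_k|\le2^{-N}$. If both points are on the spiral, this follows from (13). If exactly one is, then by Lemma 2 the other lies on the last ramp. That ramp is orthogonal to a hyperplane containing the spiral. So the point on the spiral is within $3W$ of the start of the spiral, and (13) applies again.

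For $j=1,\dots,2^{N-1}$, let $k_j$ be the first index with $t_{k_j}\ge(2j-1)2^{-N}$. By the claim, $t_{k_j}<2j\,2^{-N}$. Hence the $k_j$ increase, and $t_{k_{j+1}}-t_{k_j}\ge2^{-N}$. From (13),

$$
\|x_{k_{j+1}}-x_{k_j}\|\ge0.9\Lambda-2W\ge\Lambda/2 .
$$

The total length is thus at least $(2^{N-1}-1)\Lambda/2\ge2^NW$. ∎

To express this in terms of a small accuracy $\epsilon$, let $N=N(\epsilon)$ be the largest integer with $\epsilon_N\ge2\epsilon$. Then

$$
N=\Theta\big(\log(1/\epsilon)\big),\qquad 2^N\ge\frac1{4\epsilon(N+1)^{90}}=\tilde\Omega(\epsilon^{-1}). \tag{14}
$$

The dimension, $1/\delta$, the initial objective gap, the radius of the level set and the Lipschitz constants of each fixed order are all polylogarithmic in $1/\epsilon$.

**Corollary 1.** *Let $N=N(\epsilon)$ and $r\ge1$. On the event of Theorem 1, consider an $\epsilon_N$-descent sequence with $\|x_0\|\le n$ and*

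$$
f_p(x_k)-f_p(x_{k+1})\ge\tfrac14\|\Delta x_{k+1}\|^{r+1}\qquad\text{for all }k<K.
$$

*If $\|\nabla f_p(x_K)\|\le\epsilon$, then $K\ge2^{N(r+1)/r}=\tilde\Omega(\epsilon^{-(r+1)/r})$.*

*Proof.* By Lemma 3, $\sum_k\|\Delta x_k\|^{r+1}\le8D\le W^{r+1}$. So all steps have length at most $W$, and (12) applies. Hölder's inequality gives $2^NW\le K^{r/(r+1)}W$. ∎

By Remark 2, the corollary covers gradient descent ($r=1$), cubic regularization ($r=2$) and regularization of order $r$, provided the models are minimized exactly and the regularization parameter is large enough for the stated decrease. The exponents are those of the worst-case upper bounds [3, 14].

We now turn to Algorithm 1. We add one variable $s$ and perturb the problem

$$
\min_{(x,s)\in\mathbb R^{n+1}}\ f(x)+\tfrac14s^2\qquad\text{s.t.}\qquad F(x,s):=s^2-1=0. \tag{15}
$$

Its objective has compact level sets, and $\|J_F\|\ge1$ wherever $|F|\le1/2$.

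**Theorem 2.** *Let $\epsilon$ be sufficiently small and $N=N(\epsilon)$. For every law of perturbations $(v,G,u)$ of (15) of size at most $\delta/4$, there is $f$ satisfying (11) for which the following holds with probability at least $1-1/N$.*

*Let $q\in(1,2]$ and $\rho\ge\epsilon^{1-q}$. Start Algorithm 1 at a feasible point $(x_0,\sqrt{1+u})$ with $\|x_0\|\le n$. If its $K$-th iterate is an $\epsilon$-first-order solution, then*

$$
\sum_{k=1}^K\frac1{\beta_k}\ge4^N.
$$

*Hence $K=\tilde\Omega(\epsilon^{-2})$ for every admissible choice of the $\beta_k$. Under rule (4),*

$$
K\ge4^N\rho^{1/q}=\tilde\Omega\big(\epsilon^{-2-(q-1)/q}\big).
$$

*Proof.* Let $\phi(x,s)=f(x)+s^2/4+p(x,s)$ and $s^*=\sqrt{1+u}$. For $|s|\le2$, the function $p_s(x)=p(x,s)-p(0,s)$ is a perturbation on $\mathbb R^n$ of size at most $\delta$. Moreover, $\phi(\cdot,s)$ differs from $f_{p_s}$ by a constant of absolute value at most $2$. Put $\bar p=p_{s^*}$. We take $f$ from Theorem 1 for the law of $\bar p$, and work on the event of that theorem.

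We first prove by induction that

$$
|s_k-s^*|\le2\epsilon,\qquad\|x_k\|\le2D. \tag{16}
$$

Suppose the first inequality holds at $k$, as it does for $k=0$. By (3), $\phi(x_k,s_k)\le\phi(x_0,s^*)\le n^2+2$. Lemma 3, applied to $p_{s_k}$, then gives the second inequality. On the region (16) we have $|\partial_s\phi|\le1$.

The linearized constraint at $s_k$ is $2s_k(s-\hat s)$, where $\hat s=s^*+(s_k-s^*)^2/(2s_k)$. Thus $|\hat s-s^*|\le\epsilon$. The subproblem separates in $x$ and $s$, and its optimality condition in $s$ reads

$$
\partial_s\phi(x_k,s_k)+\rho(2s_k)^q\operatorname{sign}(s_{k+1}-\hat s)|s_{k+1}-\hat s|^{q-1}+\beta_{k+1}(s_{k+1}-s_k)=0 .
$$

If $s_{k+1}>s^*+2\epsilon$, the second term exceeds $\rho\epsilon^{q-1}\ge1$ and the third is positive, which is impossible. The case $s_{k+1}<s^*-2\epsilon$ is symmetric. This proves (16).

The step in $x$ is

$$
\Delta x_{k+1}=-\frac{\nabla_x\phi(x_k,s_k)}{\beta_{k+1}},\qquad\text{with}\quad\|\nabla_x\phi(x_k,s_k)-\nabla f_{\bar p}(x_k)\|\le2\epsilon\|G\|\le\epsilon .
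$$

Hence condition (B) holds for $f_{\bar p}$ with tolerance $\epsilon_N$. Since $|\phi(x_k,s_k)-\phi(x_k,s^*)|\le2\epsilon$, inequality (3) and Lemma 3 give

$$
f_{\bar p}(x_k)\le f_{\bar p}(x_0)+2\epsilon,\qquad \sum_k\beta_k\|\Delta x_k\|^2\le2(n^2+D+5)\le W^2.
$$

So $(x_k)$ is an $\epsilon_N$-descent sequence with steps of length at most $W$.

The constraint does not involve $x$. An $\epsilon$-first-order solution therefore satisfies $\|\nabla f_{\bar p}(x_K)\|\le2\epsilon\le\epsilon_N$, whatever the multiplier. By (12) and the Cauchy–Schwarz inequality,

$$
4^NW^2\le\Big(\sum_{k=1}^K\|\Delta x_k\|\Big)^2\le W^2\sum_{k=1}^K\frac1{\beta_k}.
$$

Finally, $\mathcal P(x_k,s_k)-\inf\phi\ge\phi(x_k,s_k)-\phi(x_k,0)\ge1/8$, and $L_F=2$. So rule (4) forces $\beta_{k+1}\ge2\sqrt{3/8}\,\rho^{1/q}\ge\rho^{1/q}$. The remaining claims follow from (14). ∎

**Remark 3.** If $G=0$, then $M=0$ and the calibration rounds in the proof of Lemma 1 can be omitted. The dimension drops to $\mathcal O(N^2)$, and Theorem 1 gives $2^{\Omega(\sqrt n)}$ iterations under purely linear perturbations.

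**Remark 4.** Theorem 1 is a lower bound for the sequences of Definition 2, not for all algorithms. It does not cover methods that violate that definition, for instance by injecting large noise or by changing the objective during the run. The extra exponent $(q-1)/q$ in Theorem 2 is specific to rule (4), since backtracking may accept smaller values of $\beta_k$.

## 5. Conclusions

Random linear and quadratic terms make the critical points of a nonconvex problem nondegenerate. Nevertheless, at inverse polynomial noise levels, they do not improve the complexity exponents of gradient descent, of higher-order regularization, or of the linearized $\ell_q$ penalty method with its explicit rule. This remains true when the noise is exponentially larger than the target accuracy. An explanation of the observed speed of these methods must therefore use more than this kind of genericity. We leave open the case of perturbations of higher degree, and that of perturbed constraint Jacobians.

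## Appendix

**Proof of Lemma 1.** Split $z^1$ into a *scratch* block of $d(N+4)$ coordinates and an *archive* block. Let $J$ be the set of indices of $y$ and of the scratch block, so that $|J|=d(N+5)$.

We describe the tree as an adaptive procedure with rounds $k=0,\dots,N$. Round $k$ uses the tolerance $\tau=2^{1-k}\delta$ and estimates $\hat M_{ij}\in[-2\delta,2\delta]$ of $M_{ij}$, for $i\le d$ and $j\in J$. Initially $\hat M=0$. Every node of a round takes for $S_\omega$ the symmetric part of the first $d$ columns of $\hat M$. Each answer $\sigma$ is written, as $\sigma\Lambda$, in the first unused scratch coordinate. Unused coordinates are zero. We denote by $\eta\in\mathbb R^n$ the current content of the scratch block.

*Readings.* A reading of $A_i$ at a base point $a^0$ uses a fresh number $U$, uniform in $[0,1]$, and the grid

$$
\vartheta_l=\nu\Lambda\tau\,(l+U),\qquad|l|\le2^{k+3}.
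$$

It performs $k+4$ bisection steps on the cells of this grid and returns the midpoint of the final cell. The comparison with $\vartheta_l$ is made by a node with

$$
a_\omega=a^0+\eta,\qquad i_\omega=i,\qquad\theta_\omega=\vartheta_l+(\hat M\eta)_i .
$$

*Calibration rounds $k<N$.* For each pair $i\le d$, $j\in J$ in turn, let $a^0$ be the current content of the archive, with zeros elsewhere. Read $A_i$ first at $a^0$ and then at $a^0+3\nu\Lambda e_j$, keeping all answers in the scratch block. Divide the difference of the two readings by $3\nu\Lambda$ and clip it to $[-2\delta,2\delta]$. This is the estimate $\hat M_{ij}$ for the next round. Then append the scratch content to the archive and clear the scratch block.

*Last round.* Let $a^0$ be the content of the archive. Read $A_1,\dots,A_d$ at $a^0$, keeping all answers in the scratch block. The leaf is located at $a_\omega=a^0+\eta+(\Gamma(0),0)$. Its vector $w_\omega$ is the vector of readings plus $\hat M(a_\omega-a^0)$.

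*Size of the tree.* There are $\mathcal O(N^4)$ readings and $\Theta(N^5)$ comparisons. We give the archive one coordinate per calibration comparison, which fixes $n$ with $N^5\le n=\mathcal O(N^5)$.

Reducing $z^1_\omega/\Lambda$ modulo $3$ removes the displacement $3\nu e_j$. The nonzero archive entries, followed by the nonzero scratch entries, then list all previous answers. Hence the $z^1_\omega$ are distinct. Also $\|a_\omega\|_1\le(3\nu+n)\Lambda\le4\nu\Lambda$. Every entry of $w_\omega$ is at most $20\delta\nu\Lambda$ in absolute value, so $\|w_\omega\|\le\delta D$. Clipping gives $\|S_\omega\|\le2\delta d$. Thus every choice of the numbers $U$ defines a decision tree.

*Correctness.* Fix $p$ and follow its branch. At every base point, $|A_i(a^0)|\le9\delta\nu\Lambda$, which lies within the range of the grid. Call a reading *safe* if $A_i(a^0)$ is at distance at least $2|J|\Lambda\tau$ from the grid. The base point depends only on earlier values of $U$, so a reading is unsafe with probability at most $4|J|/\nu$. Hence all readings are safe with probability $1-\mathcal O(N^{-2})\ge1-1/N$.

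Assume this, and suppose that in round $k$

$$
|M_{ij}-\hat M_{ij}|\le\tau\qquad(i\le d,\ j\in J). \tag{17}
$$

This is true for $k=0$. At a node of round $k$,

$$
A_i(a_\omega)-\theta_\omega=A_i(a^0)-\vartheta_l+((M-\hat M)\eta)_i ,
$$

and the last term is at most $|J|\Lambda\tau$ in absolute value. So the answer is the sign of $A_i(a^0)-\vartheta_l$, and

$$
|A_i(a_\omega)-\theta_\omega|\ge|J|\Lambda\tau\ge4\Lambda d\tau+\Lambda\tau .
$$

Since $\|S-S_\omega\|\le d\tau$ and $\tau\ge2\epsilon_N$, this gives (6).

Each reading has error at most $\nu\Lambda\tau/2$. The two readings of a calibration pair share the same archive, whose contribution cancels in their difference. The new estimates therefore have error at most $\tau/3$, which proves (17) for round $k+1$.

In the last round $\tau=2\epsilon_N$. The vector $a_\omega-a^0$ is supported on $J$, with entries in $\{0,\pm\Lambda\}$. So each entry of $A(a_\omega)-w_\omega$ is at most $(\nu/2+|J|)\Lambda\tau$ in absolute value, and (7) follows.

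We have shown that each fixed $p$ is good with probability at least $1-1/N$ over the numbers $U$. By Fubini's theorem, some fixed choice of these numbers has the stated property. ∎

**Proof of Lemma 2.** Write $z^3=(c_1,c_2,c_3)$. From the end $a_\omega-\sigma\Lambda e_i$, reach the location of $\omega'=\omega\sigma$ in three stages, always along shortest lattice paths.

1. Set $c_1=\sigma\Lambda$. Then move $z^2$ from $0$ to $z^1_{\omega'}$.
2. Set $c_2=\Lambda$. Then move $(y,z^1,c_1)$ to $(y_{\omega'},z^1_{\omega'},0)$.
3. Set $c_3=\Lambda$. Then move $(z^2,c_2)$ to $0$, and finally set $c_3=0$.

The path has $\mathcal O(\nu)$ edges. At each interior vertex, $z^3\ne0$ and $z^3$ determines the stage. The node $\omega'$ is determined by $(z^1,c_1)$ in stage 1, by $z^2$ in stage 2, and by $z^1$ in stage 3. So the paths are self-avoiding and pairwise disjoint, and they meet planks only at their endpoints.

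Disjoint lattice segments are at distance at least $\Lambda$. A spiral lies in the set $\{z=z_\omega\}$. The $z$-projection of any other piece, apart from its incoming ramp, is a lattice point or lattice segment that avoids $z_\omega$. This proves assertion 1.

Consecutive ramps follow different coordinate axes, and the first and last ramps of each path are parallel to axes of $z^3$. This proves assertions 2 and 3. ∎

**Proof of Lemma 3.** The function $g-\frac12\|\cdot\|^2$ is a minimum of affine functions with slopes in $B(0,D)$, so it is $D$-Lipschitz. Averaging a function bounded by $C$ over a ball of radius $r$ gives a function with Lipschitz constant at most $nC/r$. Using one of the $\xi_j$ for each further derivative, we obtain (11) for $f_0$.

On the support of its cutoff, $\hat p_\omega$ and its derivatives are $\mathcal O(\delta dD^2)=o(1)$. The derivatives of the cutoffs are bounded by constants depending only on their order. This proves (11). It also shows that the sum in (9) and its gradient are $o(1)$, uniformly in $x$.

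The function $R(x)=\sqrt{2(g(x)+D)}$ is a minimum of $1$-Lipschitz functions. Each minimizer $a$ in (8) satisfies $\|x-a\|\le R(x)$, so $\|x\|\le D+R(x)$. Hence $|f_p-f_0|\le2+2\delta R^2$. Since $(R-1)_+^2\ge\frac34R^2-3$,

$$
f_p\ge\tfrac12(R-1)_+^2-D-2-2\delta R^2\ge\tfrac13R^2-D-4 .
$$

This gives the lower bound in assertion 1. The upper bound follows from $g(x)\le\frac12\|x\|^2$.

If $f_p(x)\le D$, then $R(x)\le\sqrt{6D+12}\le W-2$. So $\|x\|\le2D-1$, and the minimizers for $x'\in B(x,1)$ lie in $B(x,W)$. Finally, $\|\nabla p(x)\|\le3\delta D=o(1)$, which gives the gradient bound. ∎

**Proof of Lemma 4.** We have $\|\nabla^2Q-(I-ee^T)\|\le3\delta d$. The assertions on the eigenvalues and on $\|\zeta-e\|$ follow from standard perturbation bounds for symmetric matrices [4].

For $|t|\le3\Lambda$, let $x(t)=(y(t),z(t))$ minimize $Q$ on the hyperplane $\langle e,x-a\rangle=t$. On this hyperplane $Q$ is $\frac12$-strongly convex, and $\|\nabla Q(a+te)\|=o(1)$. Hence $\|x(t)-a-te\|\le1$.

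At $x(t)$ the gradient of $Q$ is parallel to $e_i$. In particular, $z(t)-z_\omega+\nabla_zp(x(t))=0$. By (5),

$$
\nabla Q(x(t))=\Big[A_i(a)-\theta_\omega+\big((S-S_\omega)(y(t)-y_\omega)\big)_i\Big]e_i .
$$

Since $\|y(t)-y_\omega\|\le4\Lambda$ and $\langle\zeta,e\rangle\ge1/2$, inequality (6) gives $\langle\nabla Q(x(t)),\zeta\rangle\ge2\epsilon_N$.

Because $\zeta$ is an eigenvector, $\langle\nabla Q(x),\zeta\rangle$ depends only on $\langle\zeta,x-a\rangle$. The values $\langle\zeta,x(t)-a\rangle$ cover $[-2\Lambda,2\Lambda]$, which completes the proof. ∎

**Proof of Lemma 5.** Let $V=B(x,1/10)$, and recall that $\nabla f_0(x)=\mathbb E\nabla g(x+\xi)$. By Lemma 2, the ball $B(x,W)$ meets only pieces of $\mathcal B$. It meets at most two of them, and these are consecutive. By Lemma 3, there is therefore a piece $P$ of $\mathcal B$ such that

$$
g=\min\{g_P,g_{P'}\}\quad\text{on }V, \tag{18}
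$$

where $P'$ is the successor of $P$ in $\mathcal B$, and $P'=P$ for the spiral. Take the last piece $P$ with this property. Then $g=g_P$ somewhere in $V$, since otherwise $P'$ would have the property too. In particular, $P$ meets $B(x,W)$.

*Case 1: $P$ is a ramp.* Let $b$ be its endpoint and $e$ its direction, and put $s(x')=\langle e,x'-b\rangle$. Minimizing along the ramp shows that $\partial_eg_P\le\max\{s,-1\}$, and that

$$
g_P=\tfrac12\|\cdot-b\|^2+h(b)\ge g_{P'}\qquad\text{where }s\ge-1 .
$$

If $s(x)>-1/2$, then $g=g_{P'}$ on $V$, which contradicts the choice of $P$. So $s\le-2/5$ on $V$. By Lemma 2, $\partial_eg_{P'}=s$. Therefore $\partial_ef_0(x)\le-2/5$, and Lemma 3 gives $\|\nabla f_p(x)\|\ge3/10$.

*Case 2: $P$ is a plank.* We use the notation of Lemma 4. Let $b=a-\Lambda e$, and let $e'$ be the direction of the ramp $P'$. Put $s=\langle e,x'-b\rangle$ and $s'=\langle e',x'-b\rangle$.

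The point $x$ is within $W$ of both $P$ and $\mathcal B^\circ$, so $s<2\Lambda$ and $|s'|\le W+1$ on $V$. Thus, on $V$,

$$
g_P=h(b)+\tfrac12\|x'-b\|^2-\tfrac12s_+^2,\qquad g_{P'}=h(b)+\tfrac12\|x'-b\|^2-\tfrac12(s'+1)_+^2 .
$$

Suppose first that $s(x)\le1/2$, so that $s_+\le3/5$ on $V$. Wherever $g_P\le g_{P'}$, we have $\partial_{e'}g_P=s'\le-2/5$. Also $\partial_{e'}g_{P'}\le-1$ throughout $V$. Hence $\partial_{e'}f_0(x)\le-2/5$, and we conclude as in Case 1.

Suppose now that $s(x)>1/2$. On $V$,

$$
\langle\nabla g_{P'}-\nabla g_P,\zeta\rangle=s\langle e,\zeta\rangle-(s'+1)_+\langle e',\zeta\rangle\ge\tfrac15-(W+2)\|\zeta-e\|>0 .
$$

Since $\nabla g_P$ is affine on $V$ and $\mathbb E\xi=0$, it follows that $\partial_\zeta f_0(x)\ge\partial_\zeta g_P(x)$. By (10) and Lemma 4, $\partial_\zeta f_p(x)\ge\partial_\zeta Q(x)\ge2\epsilon_N$.

*Case 3: $P$ is the spiral of the leaf $\omega$.* Let $O_\alpha$ be the orthogonal map that rotates the $j$-th coordinate pair of $y$ by the angle $2^j\alpha$ and fixes $z$. It sends $(\Gamma(t),z_\omega)$ to $(\Gamma(t+\alpha),z_\omega)$.

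For $x'\in V$, the minimizers defining $g_P(x')=g(x')$ lie in the closed ball $B(x,W)$, which does not contain $a_{\rm end}$. Their parameters are thus at most $1-\alpha_0$ for some $\alpha_0>0$. Consequently,

$$
g(O_\alpha x')\le g(x')-\alpha\qquad(x'\in V,\ 0\le\alpha\le\alpha_0).
$$

The law of $\xi$ is rotation invariant, so $f_0(O_\alpha x)\le f_0(x)-\alpha$. Differentiating at $\alpha=0$ gives $2^N\|y\|\,\|\nabla_yf_0(x)\|\ge1$, and hence

$$
\|\nabla_yf_0(x)\|\ge\frac{2^{-N}}{2D}.
$$

Moreover, $\nabla_zf_0(x)=z-z_\omega$. From (5) and (10),

$$
\nabla_yf_p(x)-G_{yz}(I+G_{zz})^{-1}\nabla_zf_p(x)=\nabla_yf_0(x)+A(a_\omega)-w_\omega+(S-S_\omega)(y-y_\omega).
$$

Using (7) and $\|y-y_\omega\|\le3D$, we obtain

$$
2\|\nabla f_p(x)\|\ge2^{-N}\Big(\frac1{2D}-7\delta dD\Big)>2\epsilon_N .\qquad∎
$$

**Proof of Lemma 6.** All iterates satisfy $f_p(x_k)\le D$, so they lie within $W$ of $\mathcal T$. Suppose that $k_1$ is the first index with $\operatorname{dist}(x_{k_1},\mathcal B^\circ)>W$. Then $k_1\ge1$, and $x_{k_1}$ is within $W$ of a point of $\mathcal T\setminus\mathcal B^\circ$ whose distance to $\mathcal B^\circ$ is at most $3W$. By Lemma 2, this point has the form $a+te$ on a plank of $\mathcal B$, with $\Lambda/2<t\le\Lambda/2+3W$. We use the notation of Lemma 4 for this plank.

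Let $I=\{a+te:\Lambda/8\le t\le3\Lambda/4\}$, and let $Z$ be the set of points within $W$ of $I$. The origin and all other pieces are at distance at least $\Lambda/8$ from $I$. Thus $x_0\notin Z$. By Lemma 3 and (10), $f_p-Q$ equals one fixed constant near every iterate in $Z$.

Let $k_0\ge1$ be the smallest index with $x_{k_0},\dots,x_{k_1}\in Z$. The iterate $x_{k_0-1}$ is within $W$ of a point of $\mathcal B^\circ$. That point is not in $I$ but is within $3W$ of $I$, so it equals $a+te$ with $t<\Lambda/8$. Writing $t_k=\langle\zeta,x_k-a\rangle$, we get

$$
t_{k_1}-t_{k_0}\ge\tfrac38\Lambda-3W-2\ge\Lambda/4 . \tag{19}
$$

Under condition (B), Lemma 4 gives $t_{k+1}-t_k\le(1-\frac1n)(t_k-t_{k-1})_+$ for $k_0\le k<k_1$. Summing the geometric series yields $t_{k_1}-t_{k_0}\le nW$, which contradicts (19).

Now assume condition (A). Let $\varphi(t)$ be the minimum of $Q$ on the hyperplane $\langle\zeta,x-a\rangle=t$. By Lemma 4, $\varphi$ increases on $[-2\Lambda,2\Lambda]$, and

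$$
0\le Q(x_k)-\varphi(t_k)\le\|\nabla Q(x_k)\|^2 .
$$

Let $k_2$ maximize $t_k$ over $k_0\le k\le k_1$, and put $\Phi_k=Q(x_k)-\varphi(t_{k_2})$. For $k_0\le k\le k_2$, the numbers $\Phi_k$ are nonincreasing and satisfy $0\le\Phi_k\le\|\nabla Q(x_k)\|^2$. Therefore, for $k_0\le k<k_2$,

$$
\tfrac1n\|\nabla Q(x_k)\|\,\|\Delta x_{k+1}\|\le\Phi_k-\Phi_{k+1}\le2\|\nabla Q(x_k)\|\big(\sqrt{\Phi_k}-\sqrt{\Phi_{k+1}}\big).
$$

The gradient is nonzero by Lemma 4. Dividing by its norm and summing, we find

$$
t_{k_1}-t_{k_0}\le t_{k_2}-t_{k_0}\le2n\sqrt{\Phi_{k_0}}\le2n\|\nabla Q(x_{k_0})\|\le2n(W+1).
$$

This again contradicts (19). ∎
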